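\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\dom}{{\rm dom\,}}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.2cm}{0.2cm}$}
\newcommand{\Mnat}{{M$^{\natural}$}}
\newcommand{\JM}{\mbox{\rm (JM-EXC)}}
\newcommand{\JMn}{\mbox{\rm (JM$^{\natural}$-EXC)}}
\newcommand{\JMw}{\mbox{\rm (JM$^{\natural}$-EXC$_{\rm w}$)}}

\begin{document}

\title{A Note on the Equivalence of\\ Jump M-convexity and Jump \Mnat-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jump M-convex and jump \Mnat-convex functions are two classes of
functions on the integer lattice defined by exchange axioms.
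Murota proved that a function is jump \Mnat-convex exactly when it
becomes jump M-convex after a parity coordinate is attached.
We give a short proof of this theorem directly from the axioms.
It needs neither the corresponding theorem for sets, nor the local
exchange theorem, nor matching duality. It consists of
normalizing a smallest counterexample and inspecting two minimizers.
The same proof shows that the exchange axiom for jump \Mnat-convexity
can be replaced by a formally weaker one.
\end{abstract}

\section{Introduction}

Jump systems, due to Bouchet and Cunningham \cite{BC95}, carry the
exchange property of delta-matroids from the unit cube to the integer
lattice. On constant-parity jump systems one has the jump M-convex
functions of Murota \cite{Mur06}, which include M-convex functions
\cite{Mur03} and, up to sign, valuated delta-matroids \cite{DW91}.
Motivated by work of Takazawa \cite{Tak14}, Murota \cite{Mur21} later
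defined the wider class of jump \Mnat-convex functions. His main theorem
\cite[Theorem~3.2]{Mur21} says that a function $f$ in $n$ variables
belongs to this class if and only if its parity lift $\tilde f$, a
function in $n+1$ variables, is jump M-convex.

The difficulty lies in the ``only if'' part, whose proof in \cite{Mur21}
has three stages. First, Geelen's theorem for sets is proved, by an
induction and a case analysis together with \cite[Lemma~2.1]{Mur06}; this
settles the effective domain of $\tilde f$. Second, the local exchange
theorem \cite[Theorem~2.3]{Mur06} reduces the problem to pairs of points
at distance four. Third, such pairs are treated with potentials obtained
from duality for minimum-weight perfect matchings. We know of no other
proof for functions. The recent study of the 0-1 set case by
Calvert, Dermenjian, Fink, and Smith \cite{CDFS26} takes Geelen's theorem
as an input.

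The proof in this note uses none of these results. We take a closest pair
of points at which $\tilde f$ violates the exchange axiom, and put weights
on the unit steps between them. With suitable weights, these two points are
the only minimizers in the box that they span (Lemma~\ref{LMnormal}). We then
minimize over the points of the other parity, and one exchange for $f$
gives a contradiction (Lemma~\ref{LMmain}). All distances are handled at
once, and the effective domain needs no separate treatment. Geelen's
theorem is a special case, and the local exchange theorem
also follows in a few lines (Remark~\ref{RMlocal}).

Several ingredients come from earlier work. Taking a closest violating
pair and perturbing linearly is the usual way to begin the proof of a
local exchange theorem; see \cite{Mur03} and \cite[Lemma~3.4]{Mur21s}.
Regarding repeated unit steps as distinct elements is the idea behind the
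reduction of jump systems to delta-matroids \cite{KS05}. Our comparison of
odd and even subsets extends the computation made at distance four in
\cite[Lemma~3.7]{Mur21}. What we add is the observation that the
perturbation has one spare parameter, which can be used to give the two
end points the same value. A global minimizer then does the work of the
local exchange inequalities. Related results on the unit cube
\cite{CDFS26,CCLV25,Rin12} are discussed in Remark~\ref{RMcube}.

Section~\ref{SCdefs} fixes the notation and the axioms.
Section~\ref{SCequiv} states and proves the equivalence.

\section{Definitions}
\label{SCdefs}

For $f:\ZZ^{n}\to\RR\cup\{+\infty\}$ we write
$\dom f=\{x\mid f(x)<+\infty\}$; this set is assumed nonempty throughout.
For $x,y\in\ZZ^{n}$, let $[x,y]$ be the set of integer vectors $z$ such
that $z_i$ lies between $x_i$ and $y_i$ (inclusive) for each $i$.
An {\em $(x,y)$-increment} is a vector $s\in\ZZ^n$ with $\|s\|_1=1$ and
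$x+s\in[x,y]$. A set has {\em constant parity} if $\|x-y\|_1$ is even for
all its members $x,y$.

Following \cite{Mur06,Mur21}, we call $f$ {\em jump M-convex} if it has the
first of the two properties below, and {\em jump \Mnat-convex} if it has the
second.
\begin{description}
\item[(JM-EXC)]
Whenever $x,y\in\dom f$ and $s$ is an $(x,y)$-increment, some
$(x+s,y)$-increment $t$ satisfies
\begin{equation}\label{exc}
 f(x)+f(y)\ \ge\ f(x+s+t)+f(y-s-t).
\end{equation}
\item[(J\Mnat-EXC)]
Whenever $x,y\in\dom f$ and $s$ is an $(x,y)$-increment, \eqref{exc} holds
for $t=0$ or for some $(x+s,y)$-increment $t$.
\end{description}
As the left side of \eqref{exc} is finite, the inequality forces both
points on the right to lie in $\dom f$. Our argument will use only the
following consequence of \JMn.
\begin{description}
\item[(J\Mnat-EXC$_{\rm w}$)]
Whenever $x,y\in\dom f$ and $\|x-y\|_1\ge3$, some
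$z\in[x,y]\setminus\{x,y\}$ satisfies
\begin{equation}\label{excw}
 f(x)+f(y)\ \ge\ f(z)+f(x+y-z).
\end{equation}
\end{description}

We shall describe the points of a box by subsets. If $d=\|x-y\|_1$, we can write
\[
 y-x=s_1+\cdots+s_d,\qquad s_j\in\ZZ^n,\quad \|s_j\|_1=1 .
\]
We call $s_1,\dots,s_d$ the {\em steps} from $x$ to $y$. They are unique up to
order; they may repeat, but no two are opposite. Put $E=\{1,\dots,d\}$ and
$s(A)=\sum_{j\in A}s_j$ for $A\subseteq E$; the same notation is used
for other families indexed by $E$. Since steps never cancel, for
$X\subseteq Y\subseteq E$ the points $x'=x+s(X)$ and $y'=x+s(Y)$ satisfy
\begin{equation}\label{box}
 \|x'-y'\|_1=|Y\setminus X|,\qquad
 [x',y']=\{x+s(A)\mid X\subseteq A\subseteq Y\}.
\end{equation}
In particular, the $(x',y')$-increments are the vectors $s_j$ with
$j\in Y\setminus X$. A subset of $E$ is called {\em even} or {\em odd}
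according to its cardinality.

\section{Equivalence of jump M- and \Mnat-convexity}
\label{SCequiv}

\subsection{Theorems}

For $x\in\ZZ^n$, let $\pi(x)\in\{0,1\}$ be the residue of
$x_1+\cdots+x_n$ modulo $2$, and put $\tilde x=(\pi(x),x)\in\ZZ^{n+1}$.
The {\em parity lift} of $f$ is the function on $\ZZ\times\ZZ^{n}$ given by
\begin{equation}\label{lift}
 \tilde f(x_0,x)=
 \begin{cases}
  f(x) & (x_0=\pi(x)),\\
  +\infty & (x_0\ne\pi(x)).
 \end{cases}
\end{equation}
The set $\dom\tilde f=\{\tilde x\mid x\in\dom f\}$ has constant parity.
Murota's theorem is the equivalence of (a) and (c) below.

\begin{theorem}\label{THfn}
For $f:\ZZ^{n}\to\RR\cup\{+\infty\}$ the following are equivalent.
\begin{itemize}
\item[\rm (a)] $f$ satisfies \JMn, i.e., $f$ is jump \Mnat-convex.
\item[\rm (b)] $f$ satisfies \JMw.
\item[\rm (c)] $\tilde f$ satisfies \JM, i.e., $\tilde f$ is jump M-convex.
\end{itemize}
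\end{theorem}
\begin{proof}
Combine Lemmas \ref{LMeasy} and \ref{LMmain} of Section~\ref{SCproof}.
\end{proof}

The exchange properties (J-EXC) and (J$^{\natural}$-EXC) of a set $S$
\cite{Mur21} are \JM\ and \JMn, respectively, for its indicator function,
which is $0$ on $S$ and $+\infty$ elsewhere. Thus we recover the theorem of
Geelen recorded in \cite[Theorem~3.1]{Mur21}.

\begin{theorem}\label{THset}
A nonempty set $S\subseteq\ZZ^n$ has property {\rm (J$^{\natural}$-EXC)}
precisely when $\{\tilde x\mid x\in S\}$ has property {\rm (J-EXC)}.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{THfn} to the indicator function of $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{THfn}}
\label{SCproof}

We first dispose of the two immediate implications. The argument for
(c)$\Rightarrow$(a) is the same as in \cite{Mur21}.

\begin{lemma}\label{LMeasy}
In Theorem~\ref{THfn}, {\rm (c)} implies {\rm (a)}, and {\rm (a)} implies
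{\rm (b)}.
\end{lemma}
\begin{proof}
Assume (c), and let $x,y\in\dom f$ and an $(x,y)$-increment $s$ be given.
Applied to $\tilde x$, $\tilde y$, and $(0,s)$, the axiom \JM\ supplies
a second increment $(t_0,t)$. Here $t$ is zero or an $(x+s,y)$-increment.
The four values of $\tilde f$ in the resulting inequality are finite, so by
\eqref{lift} that inequality is \eqref{exc}. This proves (a).

Assume (a), and let $x,y\in\dom f$ with $\|x-y\|_1\ge3$. Take any
$(x,y)$-increment $s$, and take $t$ as in \JMn. Then $z=x+s+t\in[x,y]$
satisfies \eqref{excw}, and $z\ne x,y$ because $\|z-x\|_1\in\{1,2\}$.
\end{proof}

For (b)$\Rightarrow$(c) we bring a violation of \JM\ into a normal form.

\begin{lemma}\label{LMnormal}
Suppose that $h:\ZZ^m\to\RR\cup\{+\infty\}$ violates \JM\ and that $\dom h$
has constant parity. Then there are $u,v\in\dom h$ at even distance
$d=\|u-v\|_1\ge4$, with steps $s_1,\dots,s_d$ from $u$ to $v$, and real
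numbers $p_1,\dots,p_d$, such that the set function
\[
 g(A)=h(u+s(A))-h(u)-p(A)\qquad(A\subseteq E=\{1,\dots,d\})
\]
satisfies
\begin{equation}\label{normal}
 g(\emptyset)=g(E)=0,\qquad g(A)>0\quad(A\ne\emptyset,E).
\end{equation}
\end{lemma}
\begin{proof}
Choose $u,v\in\dom h$ and a $(u,v)$-increment $s_1$ for which \JM\ fails,
with $d=\|u-v\|_1$ as small as possible. Let $s_2,\dots,s_d$ be the
remaining steps from $u$ to $v$. The number $d$ is even. It is not $2$,
for then $t=s_2$ would give equality in the exchange inequality.
So $d\ge4$.

The failure of \JM\ allows us to choose, for each $j\ne1$, a real number
$q_j$ with
\[
 h(v)-h(v-s_1-s_j)\ <\ q_j\ <\ h(u+s_1+s_j)-h(u),
\]
where the lower bound may be $-\infty$ and the upper bound $+\infty$.
Put $p_1=\lambda$ and $p_j=q_j-\lambda$ for $j\ne1$. Since
$p(E)=\sum_{j\ne1}q_j-(d-2)\lambda$ and $d\ne2$, we can choose $\lambda$ so
that $p(E)=h(v)-h(u)$. Then $g(\emptyset)=g(E)=0$, and for every $j\ne1$,
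\begin{equation}\label{ends}
\begin{aligned}
 g(\{1,j\})&=h(u+s_1+s_j)-h(u)-q_j>0,\\
 g(E\setminus\{1,j\})&=h(v-s_1-s_j)-h(v)+q_j>0 .
\end{aligned}
\end{equation}

To obtain \eqref{normal} it is enough to show that no set
$A\ne\emptyset,E$ minimizes $g$ over all subsets of $E$. Suppose that such a
set $A$ does. Then $w=u+s(A)$ belongs to $\dom h$ and has distance less than
$d$ from both $u$ and $v$. By the choice of $d$, the axiom \JM\ holds for
the pairs $(u,w)$ and $(w,v)$. Apply it with the increment $s_1$, to
$(u,w)$ if $1\in A$ and to $(w,v)$ if $1\notin A$. The terms in $p$ cancel,
and we get, respectively,
\begin{align*}
 g(\emptyset)+g(A)&\ \ge\ g(\{1,j\})+g(A\setminus\{1,j\})
   &&\text{for some } j\in A\setminus\{1\},\\
 g(A)+g(E)&\ \ge\ g(A\cup\{1,j\})+g(E\setminus\{1,j\})
   &&\text{for some } j\in E\setminus(A\cup\{1\}).
\end{align*}
In either case the left side equals $g(A)$, while the right side exceeds
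$g(A)$ by \eqref{ends} and the minimality of $g(A)$. This is a
contradiction.
\end{proof}

\begin{lemma}\label{LMmain}
In Theorem~\ref{THfn}, {\rm (b)} implies {\rm (c)}.
\end{lemma}
\begin{proof}
Suppose that (b) holds and (c) fails. Apply Lemma~\ref{LMnormal} to
$h=\tilde f$, and write $u=\tilde x$ and $v=\tilde y$. Since
$\|x-y\|_1\ge d-1\ge3$, condition (b) gives $z\in[x,y]\setminus\{x,y\}$ and
$w=x+y-z$ with $f(x)+f(y)\ge f(z)+f(w)$.

If $\pi(z)$ equals one of $\pi(x)$ and $\pi(y)$, then $\pi(w)$ equals the
other, so that $\tilde z\in[u,v]$ and $\tilde z+\tilde w=u+v$. In that case
$\tilde z=u+s(A)$ and $\tilde w=u+s(E\setminus A)$ for some
$A\ne\emptyset,E$, and we get
$g(\emptyset)+g(E)\ge g(A)+g(E\setminus A)$, contrary to \eqref{normal}.
Therefore
\[
 \pi(x)=\pi(y)\ne\pi(z).
\]
Hence $s_j=(0,r_j)$ for all $j$, where $r_1,\dots,r_d$ are the steps from
$x$ to $y$. Define
\[
 G(A)=f(x+r(A))-f(x)-p(A)\qquad(A\subseteq E).
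\]
By \eqref{lift}, $G$ agrees with $g$ on even sets. Let $\mu$ be the minimum
of $G$ over odd sets, attained at $Z$. It is finite, because
$z\in\dom f$ has the form $x+r(A)$ with $A$ odd.

The odd numbers $|Z|$ and $|E\setminus Z|$ add up to $d\ge4$. So one of the
pairs $(X,Y)=(\emptyset,Z)$ and $(X,Y)=(Z,E)$ has $|Y\setminus X|\ge3$.
For this pair, apply (b) to the points $x+r(X)$ and $x+r(Y)$ of $\dom f$.
By \eqref{box} we obtain a nonempty proper subset $B$ of $Y\setminus X$ with
\[
 \mu=G(X)+G(Y)\ \ge\ G(X\cup B)+G(Y\setminus B).
\]
The two sets on the right differ from $\emptyset$ and $E$, and their
cardinalities add up to the odd number $|X|+|Y|$. The even one has
$G$-value greater than $0$ by \eqref{normal}, and the odd one has
$G$-value at least $\mu$. Thus $\mu>\mu$, a contradiction.
\end{proof}

The proof of Theorem~\ref{THfn} is now complete. The example and remarks
below are not needed for it.

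\begin{example}\rm
The contradiction cannot always be found at the pair $(x,y)$ itself. Let
$f$ be the indicator function of $\{0,1,3,4\}\subseteq\ZZ$. Then
\eqref{normal} holds for $h=\tilde f$, $u=(0,0)$, $v=(0,4)$, and $p=0$.
Nevertheless the pair $(x,y)=(0,4)$ satisfies \eqref{excw} with $z=1$.
An odd minimizer $Z$ leads to the pair $(0,3)$ or $(1,4)$, and there
\JMw\ does fail.
\finbox
\end{example}

\begin{remark}\rm\label{RMlocal}
The nontrivial half of the local exchange theorem
\cite[Theorem~2.3]{Mur06} asserts that $h$ is jump M-convex under two
assumptions: $\dom h$ is a constant-parity jump system, and each pair in
$\dom h$ at distance four satisfies \eqref{exc}, with $h$ in place of $f$,
for at least one choice of the increments $s$ and $t$.
This too follows from Lemma~\ref{LMnormal}. Suppose that \JM\ fails, and take
$u,v,g$ as in the proof of that lemma. By \eqref{normal}, the second
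assumption excludes $d=4$, so $d\ge6$. By its definition, a jump system
containing $u$ and $v$ contains a point of $[u,v]$ at distance one or two
from $u$. Hence $\nu=\min\{g(A)\mid A\ne\emptyset,E\}$ is finite and
positive. If $A$ attains $\nu$, then the distance from $u+s(A)$ to one of
$u$ and $v$ is at least $3$ and less than $d$. An exchange for that pair
gives $\nu\ge2\nu$, which is impossible.
\finbox
\end{remark}

\begin{remark}\rm\label{RMcube}
Geometrically, \eqref{normal} says that a main diagonal of the $d$-cube is
an edge of the regular subdivision induced by $A\mapsto h(u+s(A))$. For
functions on the unit cube, the existence of such a long edge when \JM\
fails also follows from Rinc\'on's description of valuated even
delta-matroids by subdivisions \cite{Rin12}. Cheung, Chin, Liu, and Vinzant
\cite[Section~3]{CCLV25} derive a local criterion by examining a shortest
long edge, an argument close in spirit to Remark~\ref{RMlocal}. For the
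indicator function of a subset of $\{0,1\}^n$, condition \JMw\ is the
absence of ``peerless antipodes'' in cubes of dimension at least three, and
its equivalence with (a) and (c) is due to Calvert, Dermenjian, Fink, and Smith
\cite[Theorem~A and Proposition~3.5]{CDFS26}. Theorem~\ref{THfn} extends that
characterization to functions on $\ZZ^n$.
\finbox
\end{remark}

\begin{thebibliography}{99}

\bibitem{BC95}
A. Bouchet and W. H. Cunningham:
Delta-matroids, jump systems, and bisubmodular polyhedra.
SIAM Journal on Discrete Mathematics {\bf 8}, 17--32 (1995)

\bibitem{CDFS26}
K. Calvert, A. Dermenjian, A. Fink, and B. Smith:
Characterisations of strong $\Delta$-matroids.
arXiv:2607.02419 (2026)

\bibitem{CCLV25}
N. Cheung, T. Chin, G. Liu, and C. Vinzant:
Valuated delta matroids and principal minors of Hermitian matrices.
arXiv:2507.16275 (2025)

\bibitem{DW91}
A. W. M. Dress and W. Wenzel:
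A greedy-algorithm characterization of valuated $\Delta$-matroids.
Applied Mathematics Letters {\bf 4}, 55--58 (1991)

\bibitem{KS05}
S. N. Kabadi and R. Sridhar:
$\Delta$-matroid and jump system.
Journal of Applied Mathematics and Decision Sciences {\bf 2005}, 95--106 (2005)

\bibitem{Mur03}
K. Murota:
Discrete Convex Analysis.
SIAM, Philadelphia (2003)

\bibitem{Mur06}
K. Murota:
M-convex functions on jump systems: a general framework for minsquare
graph factor problem.
SIAM Journal on Discrete Mathematics {\bf 20}, 213--226 (2006)

\bibitem{Mur21}
K. Murota:
A note on M-convex functions on jump systems.
Discrete Applied Mathematics {\bf 289}, 492--502 (2021);
arXiv:1907.06209

\bibitem{Mur21s}
K. Murota:
Exchange properties of \Mnat-concave set functions and valuated matroids.
arXiv:2105.14228 (2021)

\bibitem{Rin12}
F. Rinc\'on:
Isotropical linear spaces and valuated Delta-matroids.
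Journal of Combinatorial Theory, Series A {\bf 119}, 14--32 (2012);
arXiv:1004.4950

\bibitem{Tak14}
K. Takazawa:
Optimal matching forests and valuated delta-matroids.
SIAM Journal on Discrete Mathematics {\bf 28}, 445--467 (2014)

\end{thebibliography}

\end{document}
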